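# A Short Proof of Global Convergence for a Modified Polak-Ribière-Polyak Method with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai (2014) proved that a projected two-term Polak-Ribière-Polyak (PRP) method with an Armijo-type line search satisfies $\liminf_{k}\|Pg_k\|=0$, where $Pg_k$ is the projected gradient, provided that the initial level set is bounded and the gradient is Lipschitz continuous on a ball containing it. We derive this theorem from one inequality for the ratio of the length of the search direction to $\|Pg_k\|$. No uniform bound on the directions or on the gradients is needed. We assume only that the objective is continuously differentiable and bounded below, with a Lipschitz gradient on the level set, which may be unbounded. Under these assumptions the same inequality shows that $\|Pg_k\|\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. When the level set is bounded, the convergence theorem also holds without the Lipschitz condition.

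## 1. Introduction

The problem studied here is

$$\min\ f(x)\qquad \text{s.t.}\quad Ax=b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$ and the $m\times n$ matrix $A$ has rank $m$. We write

$$D=\{x: Ax=b\},\qquad S=\{d: Ad=0\},\qquad P=I-A^T(AA^T)^{-1}A, \tag{2}$$

so that $P$ is the orthogonal projector onto $S$. At an iterate $x_k$ we put $g_k=g(x_k)$ and $p_k=Pg_k$. The search direction is $d_k$ and the stepsize is $\alpha_k$.

Rosen's method [1] for (1) searches along $-p_k$. For unconstrained problems, the PRP method [2, 3] adds a multiple of the previous direction to the negative gradient, but the result need not be a descent direction. Zhang et al. [4] and Cheng [5] gave three-term and two-term modifications that always descend. Dai [6] combined Cheng's direction with Rosen's projection to obtain the EMPRP method. The main result of that paper [6, Theorem 5] is that $\liminf_k\|p_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous on a ball containing it.

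The proof in [6] follows the scheme of [4]. It assumes that $\|p_k\|$ stays away from zero and bounds the gradients from above by compactness. It then shows that $\|d_k\|\le C+r\|d_{k-1}\|$ eventually holds with $r<1$, and sums a geometric series to bound $\|d_k\|$. Finally, it obtains a contradiction separately for $\liminf\alpha_k>0$ and for $\liminf\alpha_k=0$. A standard lower bound on the stepsize merges these two cases. That gives the shortest earlier argument known to us, but it still rests on the boundedness lemma for $\|d_k\|$. The underlying observation, that a short step makes the PRP parameter small, was formalized by Gilbert and Nocedal [7].

Other analyses control the ratio $t_k=\|d_k\|/\|p_k\|$ in the unconstrained case. Polak and Ribière [2] bounded it for strongly convex functions with exact line search, and Das Gupta et al. [8] studied its one-step evolution in that setting. The closest to our argument is the work of Grippo and Lucidi [9]. It relies on an estimate of the form $t_{k+1}\le 1+L\alpha_kt_k^2$, where $L$ is the Lipschitz constant, together with a line search designed to bound $\alpha_kt_k^2$ from *above*. The line search of [6] imposes no such cap. Convergence under other line searches is treated by Zhou [10] and by Li and Zhou [11]. Nonconvex iteration bounds for conjugate gradient methods with restart tests appear in [12, 13].

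In this paper we use the standard *lower* bound on $\alpha_kt_k^2$ to absorb the constant $1$ in that estimate. The recursion becomes multiplicative:

$$\|p_k\|\,\frac{t_{k+1}}{t_k}\le K\,\|x_{k+1}-x_k\|$$

for a constant $K$. The right side tends to zero, and a sequence with $t_k\ge1$ cannot keep halving, so the theorem follows. The boundedness lemma, the gradient bounds, the geometric series, and the cases on $\liminf\alpha_k$ are all unnecessary. The two estimates that we combine are of known type, but we have not found this combination in the literature.

Section 2 recalls the method and the geometry of its direction. Section 3 proves the convergence theorem. Section 4 draws two further conclusions from the argument and is not needed for the main proof.

## 2. The Algorithm and Its Feasible Descent Direction

The EMPRP direction of [6] is $d_0=-p_0$ and, for $k\ge1$,

$$d_k=-p_k+\beta_k\left(d_{k-1}-\frac{g_k^Td_{k-1}}{\|p_k\|^2}\,p_k\right),\qquad \beta_k=\frac{p_k^T(g_k-g_{k-1})}{\|p_{k-1}\|^2}. \tag{3}$$

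Its feasibility and descent properties are known from [5, 6]. We prove them together with the two norm estimates that we need.

**Lemma 1.** *Suppose that $p_0,\dots,p_k$ are nonzero. Then $d_k\in S$, $g_k^Td_k=-\|p_k\|^2$, and $\|d_k\|\ge\|p_k\|$. If $k\ge1$, then also*

$$\|d_k\|\le\|p_k\|+|\beta_k|\,\|d_{k-1}\|. \tag{4}$$

*Proof.* The vector $d_k$ is a linear combination of $p_0,\dots,p_k$, so it lies in $S$. We have $g_k^Tv=p_k^Tv$ for every $v\in S$, which settles the case $k=0$. For $k\ge1$ the same identity shows that the bracket in (3) is the orthogonal projection of $d_{k-1}$ onto $p_k^\perp$. Thus $d_k$ equals $-p_k$ plus a vector orthogonal to $p_k$ of length at most $|\beta_k|\|d_{k-1}\|$. All the assertions follow. □

Let $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$. Our hypothesis is the following.

**Assumption A.** The function $f$ is continuously differentiable and bounded below, and there is $L>0$ with

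$$\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{5}$$

This is weaker than the hypothesis of [6], which also requires that $\Omega$ be bounded and that (5) hold on an open ball containing $\Omega$.

**Algorithm 2** (the EMPRP method [6]).

*Step 0.* Take $x_0\in D$, $\varepsilon\ge0$, $\delta>0$, and $\rho\in(0,1)$. Set $k=0$.

*Step 1.* Stop if $\|p_k\|\le\varepsilon$.

*Step 2.* Form the direction $d_k$ defined above.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{6}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

In [6] the parameters are restricted to $\delta<1/2$ and $\varepsilon>0$, and Steps 1 and 2 are interchanged. Our order gives the same iterates and avoids division by zero. By Lemma 1 and (6), every iterate lies in $D\cap\Omega$.

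## 3. Global Convergence

Put

$$t_k=\frac{\|d_k\|}{\|p_k\|},\qquad s_k=\alpha_k\|d_k\|,\qquad c=\max\left\{1,\frac{L+\delta}{\rho}\right\},\qquad K=c+L.$$

Lemma 1 gives $t_k\ge1$. The next lemma is the usual backtracking estimate (compare [13, Lemma 3.3]). Its proof is arranged so that (5) is never applied at a rejected trial point, which might lie outside $\Omega$.

**Lemma 3.** *Under Assumption A, Step 3 is well defined and $c\,\alpha_kt_k^2\ge1$.*

*Proof.* Let $\varphi(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\delta\alpha^2\|d_k\|^2$. Then $\varphi(0)=0$ and $\varphi'(0)=-\|p_k\|^2<0$. Also $\varphi(\alpha)\to\infty$ as $\alpha\to\infty$, because $f$ is bounded below. Hence $\varphi$ has a smallest positive zero $\tau$.

Every $\alpha\in(0,\tau]$ satisfies (6). Therefore $x_k+\alpha d_k\in\Omega$ for these $\alpha$, and Step 3 returns $\alpha_k\ge\min\{1,\rho\tau\}$. By the mean value theorem and (5), for some $\xi\in(0,\tau)$,

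$$0=\frac{\varphi(\tau)}{\tau}=g(x_k+\xi d_k)^Td_k+\delta\tau\|d_k\|^2\le-\|p_k\|^2+(L+\delta)\tau\|d_k\|^2. \tag{7}$$

Thus $\tau t_k^2\ge1/(L+\delta)$, and so $\alpha_kt_k^2\ge\min\{t_k^2,\rho\tau t_k^2\}\ge1/c$. □

The following theorem contains [6, Theorem 5].

**Theorem 4.** *Under Assumption A, every infinite sequence $\{x_k\}$ generated by Algorithm 2 satisfies*

$$\liminf_{k\to\infty}\|Pg_k\|=0. \tag{8}$$

*In particular, the algorithm stops after finitely many steps if $\varepsilon>0$.*

*Proof.* Summing (6) over the iterations gives $\delta\sum_k s_k^2\le f(x_0)-\inf f$, so $s_k\to0$.

By (3) and (5), $|\beta_{k+1}|\le L\alpha_k\|d_k\|\,\|p_{k+1}\|/\|p_k\|^2$. Insert this in (4), divide by $\|p_{k+1}\|$, and apply Lemma 3:

$$t_{k+1}\le1+L\alpha_kt_k^2\le K\alpha_kt_k^2. \tag{9}$$

Multiplying by $\|p_k\|/t_k$, we obtain

$$\|p_k\|\,\frac{t_{k+1}}{t_k}\le Ks_k. \tag{10}$$

Since $t_k\ge1$ for all $k$, we have $t_{k+1}\ge t_k/2$ for infinitely many $k$. Along these indices, $\|p_k\|\le2Ks_k\to0$. □

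## 4. Improvements of Theorem 4

### 4.1. Counting Iterations

The quotients in (10) telescope, so the proof also gives a rate. Let $\Delta=f(x_0)-\inf f$.

**Theorem 5.** *Suppose that Assumption A holds and that Algorithm 2 performs at least $N\ge1$ steps. Then*

$$\min_{0\le k<N}\|p_k\|\le\left(\prod_{k=0}^{N-1}\|p_k\|\right)^{1/N}\le K\sqrt{\frac{\Delta}{\delta N}}. \tag{11}$$

*Consequently, if $\varepsilon>0$, the algorithm stops after at most $K^2\Delta/(\delta\varepsilon^2)$ steps.*

*Proof.* Lemma 3 gives $\|p_{N-1}\|/t_{N-1}\le cs_{N-1}\le Ks_{N-1}$. Multiply this by the inequalities (10) for $0\le k\le N-2$. Since $t_0=1$, all the $t_k$ cancel, leaving

$$\prod_{k=0}^{N-1}\|p_k\|\le K^N\prod_{k=0}^{N-1}s_k.$$

By the arithmetic-geometric mean inequality and (6),

$$\left(\prod_{k=0}^{N-1}s_k^2\right)^{1/N}\le\frac1N\sum_{k=0}^{N-1}s_k^2\le\frac{\Delta}{\delta N}.$$

This proves (11). The last assertion follows because $\|p_k\|>\varepsilon$ for all $k<N$. □

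This bound counts iterations. It does not count the function evaluations within each line search.

### 4.2. Removing the Lipschitz Condition

Theorem 4 keeps the Lipschitz condition of [6] and drops the boundedness of $\Omega$. One may instead do the opposite.

**Theorem 6.** *Suppose that $f$ is continuously differentiable and $\Omega$ is bounded. Then Algorithm 2 is well defined, and every infinite sequence that it generates satisfies (8).*

*Proof.* The set $\Omega$ is compact. Hence $f$ is bounded below, and the nondecreasing function

$$\omega(r)=\sup\{\|g(x)-g(y)\|: x,y\in\Omega,\ \|x-y\|\le r\}$$

tends to zero as $r\to0$. The proof of Lemma 3 used (5) only for the inequality in (7). Thus $\tau$ still exists, Step 3 returns $\alpha_k\ge\min\{1,\rho\tau\}$, and $s_k\to0$ as before.

Let $u_k=\|p_k\|/t_k=\|p_k\|^2/\|d_k\|$. If $\alpha_k=1$, then $u_k\le\|d_k\|=s_k$. If $\alpha_k<1$, then $\tau\le\alpha_k/\rho$, and the equalities in (7) give

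$$u_k\le\omega(s_k/\rho)+\delta s_k/\rho.$$

Hence $u_k\to0$. By (3) and (4), $t_{k+1}\le1+\omega(s_k)/u_k$. Multiplying by $u_k$ yields

$$\|p_k\|\,\frac{t_{k+1}}{t_k}\le u_k+\omega(s_k)\longrightarrow0.$$

Since $t_{k+1}\ge t_k/2$ infinitely often, (8) follows. □

## 5. Conclusions

The convergence theorem for the EMPRP method follows from the standard stepsize estimate and the single inequality (10), without any uniform bound on the search directions. For a continuously differentiable objective that is bounded below, either a bounded level set or a Lipschitz gradient on that set suffices for $\liminf_k\|Pg_k\|=0$. In the Lipschitz case, the method reaches $\|Pg_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations without restarts.
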